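\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ahat}{\widehat{\alpha}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\tbar}{\bar{\theta}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{\bf Sketched kernel ridge regression:\\ A short proof of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched kernel ridge regression replaces a quadratic program in $n$
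variables by one in $m \ll n$ variables. Yang, Pilanci and Wainwright
proved that it retains the error guarantee of the full program
whenever the sketch meets a condition called $K$-satisfiability. We
give a self-contained proof of their theorem in about one page. It
compares the estimate with the orthogonal projection of the regression
function onto the sketched space, and completes a square. The noise
then enters through a single quadratic form that does not involve the
sketch. The resulting bound has explicit constants, and holds
simultaneously for all $K$-satisfiable sketches and all admissible
regularization parameters. We also obtain short proofs of the
guarantees for Gaussian and randomized orthogonal sketches.
\end{abstract}

\section{Introduction}

Suppose that an unknown function $f^*$ is observed in noise at design
points $x_1, \ldots, x_n$, so that
\begin{align}
\label{EqnModel}
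y_i = f^*(x_i) + \sigma w_i, \qquad i = 1, \ldots, n,
\end{align}
where $\sigma > 0$ and $w \sim N(0, I_n)$. When $f^*$ lies in a
reproducing kernel Hilbert space, the usual estimate is kernel ridge
regression (KRR), whose direct computation takes time cubic in $n$.
Yang, Pilanci and Wainwright~\cite{YPW} proposed confining its
coefficient vector to the row space of an $m \times n$ sketch matrix.
Their main theorem~\cite[Theorem 2]{YPW} gives a deterministic
condition on the sketch under which the error bound for KRR is
preserved up to a constant factor, with exponentially small failure
probability.

The original proof introduces a noiseless sketched program and treats
two errors separately. The approximation error is bounded by
constructing a coefficient vector that fits the leading eigendirections
exactly, and then estimating both its residual and its penalty. The
estimation error is bounded by means of a localized Gaussian process,
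concentration of measure, and peeling. Liu et al.~\cite{LSC} instead
compute the noise term from the closed form of the estimate, and keep a
separate lemma for the bias. El Ahmad et al.~\cite{ELD} reuse the
original approximation lemma in their extension to Lipschitz losses. A
parallel line of work~\cite{Bach,AM,MM} bounds the expected error of
Nystr\"om approximations by perturbing the kernel matrix; we compare
with this approach in Section~\ref{SecCompare}.

In this paper, we show that the theorem follows from one exact identity
for a quadratic function. The point is to describe the sketched space
through its orthogonal complement, which consists of the functions
whose sample values are annihilated by the sketch. The hypothesis of
the theorem immediately makes such functions small on the sample.
Hence the orthogonal projection of $f^*$ is a good approximant, and we
never need a formula for it or for the estimate. The only
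probabilistic tool is Markov's inequality.

Section~\ref{SecBackground} fixes the setting, and
Section~\ref{SecMain} states the theorem and its consequences for
random sketches. The entire proof of the theorem is in
Section~\ref{SecProofs}, followed by a brief discussion in
Section~\ref{SecDiscussion}. The appendices prove the corollary on
random sketches and explain two conventions that are implicit
in~\cite{YPW}.

\section{Problem formulation and background}
\label{SecBackground}

We use the normalizations of~\cite{YPW}. The design is fixed; for a
random design independent of the noise, all statements hold
conditionally on it.

\subsection{The sketched estimate}

Let $\Hil$ be the Hilbert space with reproducing kernel $\Ker$, and
let $K$ be the positive semidefinite matrix with entries
$K_{ij} = \Ker(x_i,x_j)/n$. We assume that $K \neq 0$, but allow it to
be singular. For a sketch $S \in \R^{m \times n}$ and a parameter
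$\lambda_n > 0$, the sketched KRR estimate is
\begin{subequations}
\begin{align}
\label{EqnEstimate}
\fhat & = \frac{1}{\sqrt{n}} \sum_{i=1}^n (S^T \ahat)_i \,
\Ker(\cdot, x_i), \qquad \text{where} \\
\label{EqnProgram}
\ahat & \in \arg\min_{\alpha \in \R^m} \Big\{
\frac{1}{2} \alpha^T S K^2 S^T \alpha
- \frac{1}{\sqrt{n}} \alpha^T S K y
+ \lambda_n \alpha^T S K S^T \alpha \Big\}.
\end{align}
\end{subequations}
Its error is measured in the empirical norm
$\|f\|_n^2 = \frac{1}{n} \sum_{i=1}^n f(x_i)^2$.

\subsection{Kernel complexity measures}

Let $\mu_1 \geq \cdots \geq \mu_n \geq 0$ be the eigenvalues of $K$.
The \emph{critical radius} $\delta_n$ is the least $\delta > 0$ such
that
\begin{align*}
\Big( \frac{1}{n} \sum_{j=1}^n \min\{\delta^2, \mu_j\} \Big)^{1/2}
\leq \frac{\delta^2}{\sigma}.
\end{align*}
The \emph{statistical dimension} $d_n$ is the number of eigenvalues
exceeding $\delta_n^2$.\footnote{The displayed definition
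in~\cite{YPW} can be larger by one. Our upper bounds use only that
$\mu_j \leq \delta_n^2$ for $j > d_n$, so they cover both conventions.}
We also set $A = K (K + \delta_n^2 I)^{-1}$ and $\tau_n = \trace(A)$.
Then $0 \preceq A \preceq I$, and
\begin{align}
\label{EqnTrace}
\tau_n = \sum_{j=1}^n \frac{\mu_j}{\mu_j + \delta_n^2}
\leq \frac{1}{\delta_n^2} \sum_{j=1}^n \min\{\delta_n^2, \mu_j\}
\leq \frac{n \delta_n^2}{\sigma^2}.
\end{align}

The kernel is \emph{regular}, with constant $c_r$, if
$\sum_{j > d_n} \mu_j \leq c_r d_n \delta_n^2$. In that case
$d_n \geq 1$ and $\tau_n \leq (1 + c_r) d_n$. For regular kernels,
$\delta_n^2$ is the minimax rate over the unit ball of
$\Hil$~\cite[Theorem 1]{YPW}. This explains the word ``optimality'',
but neither that lower bound nor regularity is used in
Theorem~\ref{ThmMain}.

\section{Main results and their consequences}
\label{SecMain}

We first treat deterministic sketches, and then two random ensembles.

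\subsection{A bound for all $K$-satisfiable sketches}

Write $K = U D U^T$, with $U$ orthogonal and
$D = \diag(\mu_1, \ldots, \mu_n)$. Split $U = [U_1 \; U_2]$ and
$D = \diag(D_1, D_2)$ after index $d_n$. Following~\cite{YPW}, we call
$S$ \emph{$K$-satisfiable}, with constant $c$, if
\begin{align}
\label{EqnSat}
\opnorm{(S U_1)^T S U_1 - I_{d_n}} \leq \frac{1}{2}
\qquad \text{and} \qquad
\opnorm{S U_2 D_2^{1/2}} \leq c \, \delta_n.
\end{align}

\begin{theorem}[Upper bound]
\label{ThmMain}
In the model~\eqref{EqnModel}, the following holds with probability at
least $1 - e^{-n \delta_n^2/\sigma^2}$. For every $f^* \in \Hil$, every
sketch $S$ satisfying~\eqref{EqnSat}, and every
$\lambda_n \geq \delta_n^2/2$,
\begin{align}
\label{EqnMain}
\|\fhat - f^*\|_n^2 + 2 \lambda_n \|\fhat\|_\Hil^2
\leq \max\big\{ (1 + 2c^2) \delta_n^2, \, 2 \lambda_n \big\}
\|f^*\|_\Hil^2 + 6 \delta_n^2.
\end{align}
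In particular, if $\|f^*\|_\Hil \leq 1$, then
$\|\fhat - f^*\|_n^2 \leq (7 + 2c^2)(\lambda_n + \delta_n^2)$.
\end{theorem}

The last assertion, for one sketch and one value
$\lambda_n \geq 2 \delta_n^2$, is Theorem 2 of~\cite{YPW}. The proof
there takes $\|f^*\|_\Hil \leq 1$ and normalizes $\sigma$ to one, and
the failure probability is written as $c_1 e^{-c_2 n \delta_n^2}$.
Undoing the normalization gives the factor $\sigma^{-2}$ displayed
above; see Appendix~\ref{AppConventions}. Since one event serves for
all $S$ and $\lambda_n$, both may be selected after seeing the
responses.

\paragraph{Proof intuition:}
We use only one property of the sketch. Say that $S$ satisfies the
\emph{null space condition} with radius $\rho$ if, for all
$\theta \in \R^n$,
\begin{align}
\label{EqnNull}
S K^{1/2} \theta = 0 \quad \Longrightarrow \quad
\|K^{1/2} \theta\|_2 \leq \rho \, \|\theta\|_2.
\end{align}
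Split $f^*$ orthogonally into a part in the sketched space and a
remainder. The first part costs $2\lambda_n$ times its squared Hilbert
norm in penalty. By~\eqref{EqnNull}, the remainder costs at most
$\rho^2$ times its squared Hilbert norm in fit. This accounts for the
maximum in~\eqref{EqnMain}. The curvature of the objective limits the
further cost of the noise to $\sigma^2 w^T A w/n$, whose mean is at
most $\delta_n^2$ by~\eqref{EqnTrace}.

\subsection{Consequences for randomized sketches}

A \emph{Gaussian sketch} has independent $N(0, 1/m)$ entries. A
\emph{randomized orthogonal system} (ROS) sketch has the rows
$\sqrt{n/m} \, e_j^T H R$ for $j \in J$. Here $H$ is a fixed orthogonal
matrix with $|H_{ij}| \leq \kappa/\sqrt{n}$, the matrix $R$ is diagonal
with independent random signs, and $J$ is an independent, uniformly
random $m$-element subset of $\{1, \ldots, n\}$. Fix any $t > 0$, put
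$L_t = 1 + \kappa^2 (2 \tau_n + 4t)$, and define
\begin{align*}
\phi =
\begin{cases}
2 e^{-m/3} & \text{for a Gaussian sketch with $m \geq 750 (\tau_n + 2)$,} \\
n e^{-t} + n e^{-m/(8 L_t)} & \text{for a ROS sketch.}
\end{cases}
\end{align*}

\begin{corollary}[Gaussian and ROS sketches]
\label{CorRandom}
In either case, with probability at least
$1 - \phi - e^{-n \delta_n^2/\sigma^2}$,
\begin{align*}
\|\fhat - f^*\|_n^2 \leq 2 \lambda_n \|f^*\|_\Hil^2 + 6 \delta_n^2
\qquad \text{for all $\lambda_n \geq \delta_n^2/2$.}
\end{align*}
\end{corollary}

The proof is in Appendix~\ref{AppRandom}. For a regular kernel, a
Gaussian sketch with $m \geq 750(3 + c_r) d_n$ therefore suffices. For
a ROS sketch and $n \geq 3$, take $t = 2 d_n \log^2 n$. Then
$L_t \leq C d_n \log^2 n$ with $C = 1 + \kappa^2(10 + 2c_r)$, and any
$m \geq 16 C d_n \log^3 n$ gives
\begin{align*}
\phi \leq \exp\big(-d_n \log^2 n\big)
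+ \exp\Big( -\frac{m}{16 C d_n \log^2 n} \Big).
\end{align*}
These are the guarantees of~\cite[Corollary 1]{YPW}, which asks for
$m \gtrsim d_n \log^4 n$ in the ROS case. Regularity enters the proof
there through the inequality $m \geq n \delta_n^2$, and it cannot be
dropped (Appendix~\ref{AppConventions}). We claim no novelty for the
sketch sizes: Cohen et al.~\cite{CNW} obtain sharper logarithmic
factors and treat further ensembles.

\subsection{Comparison with earlier arguments}
\label{SecCompare}

The shortest alternative proof that we know can be assembled from the
Nystr\"om literature. It has five steps:
\begin{enumerate}
\item identify the fitted values with those of KRR for the matrix
$\widetilde{K} = K S^T (S K S^T)^{\dagger} S K$;
\item bound $\opnorm{K - \widetilde{K}}$ by the structural inequality
of Halko et al.~\cite[Theorem 9.1]{HMT}, as in Gittens and
Mahoney~\cite{GM};
\item compare the bias with that of ordinary KRR by resolvent
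perturbation, and the variance by eigenvalue
monotonicity~\cite{Bach,AM,MM};
\item bound the bias and variance of ordinary KRR;
\item apply a tail bound for a Gaussian quadratic form.
\end{enumerate}
In our proof, the identity~\eqref{EqnIdentity} below takes the place of
steps 1, 3 and 4. The least $\rho^2$ allowed in~\eqref{EqnNull} equals
$\opnorm{K - \widetilde{K}}$, so the conclusion of
Lemma~\ref{LemNull} is known from step 2. Stated for null vectors,
however, it needs only a single chain of inequalities. Step 5 is common
to both routes.

The individual devices have precedents. The least admissible $\rho$ is
the radius of information of optimal recovery, which Hinrichs et
al.~\cite{HKNPU} bound for ellipsoids by the same split into leading and
trailing coordinates. The Hilbert space projection onto the search
space is central to the random design analyses of Rudi et
al.~\cite{RCR} and Della Vecchia et al.~\cite{DDMR}. Retaining the
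curvature of the objective is a standard way to prove sharp oracle
inequalities (e.g.,~\cite{Bellec}), and Lemma~\ref{LemTail} is a crude
form of an inequality of Laurent and Massart~\cite{LM}. Our
contribution is to combine these devices into a direct proof of the
theorem, which relies on none of the cited results.

\section{Proofs}
\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmMain}}

We use three lemmas, of which the first two are deterministic.

\begin{lemma}[Control of null vectors]
\label{LemNull}
Condition~\eqref{EqnSat} implies condition~\eqref{EqnNull} with
$\rho^2 = (1 + 2c^2) \delta_n^2$.
\end{lemma}

\begin{lemma}[Control of the error]
\label{LemError}
If~\eqref{EqnNull} holds and $2 \lambda_n \geq \delta_n^2$, then for
every $w \in \R^n$,
\begin{align*}
\|\fhat - f^*\|_n^2 + 2 \lambda_n \|\fhat\|_\Hil^2
\leq \max\{\rho^2, 2 \lambda_n\} \, \|f^*\|_\Hil^2
+ \frac{\sigma^2}{n} \, w^T A w.
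\end{align*}
\end{lemma}

\begin{lemma}[Control of the noise]
\label{LemTail}
If $g$ is a standard Gaussian vector and $0 \preceq Q \preceq I$, then
$\Prob[\, g^T Q g > 2 \trace(Q) + 4t \,] \leq e^{-t}$ for all $t > 0$.
\end{lemma}

Apply Lemma~\ref{LemTail} with $Q = A$ and $t = n \delta_n^2/\sigma^2$.
By~\eqref{EqnTrace},
\begin{align}
\label{EqnEvent}
\Prob\Big[ \frac{\sigma^2}{n} \, w^T A w \leq 6 \delta_n^2 \Big]
\geq 1 - e^{-n \delta_n^2/\sigma^2}.
\end{align}
This event does not involve $f^*$, $S$ or $\lambda_n$, and on it
Lemmas~\ref{LemNull} and~\ref{LemError} give~\eqref{EqnMain}. \qed

\subsubsection{Proof of Lemma~\ref{LemNull}}

Write $K^{1/2} \theta = U_1 a + U_2 D_2^{1/2} b$, where
$b = U_2^T \theta$. If $S$ annihilates this vector, then
by~\eqref{EqnSat},
\begin{align*}
\tfrac{1}{2} \|a\|_2^2 \leq \|S U_1 a\|_2^2
= \|S U_2 D_2^{1/2} b\|_2^2 \leq c^2 \delta_n^2 \|b\|_2^2.
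\end{align*}
Since $D_2 \preceq \delta_n^2 I$ and $\|b\|_2 \leq \|\theta\|_2$, we get
$\|K^{1/2} \theta\|_2^2 = \|a\|_2^2 + b^T D_2 b
\leq (2c^2 + 1) \delta_n^2 \|\theta\|_2^2$. \qed

\subsubsection{Proof of Lemma~\ref{LemError}}

To a function $f = n^{-1/2} \sum_i \omega_i \Ker(\cdot, x_i)$, associate
the vector $\theta = K^{1/2} \omega$. Then
$\|f\|_\Hil = \|\theta\|_2$, and the vector of sample values of $f$ is
$\sqrt{n} K^{1/2} \theta$. Projecting $f^*$ onto the span of the
functions $\Ker(\cdot, x_i)$ preserves its sample values and does not
increase its norm. We may thus assume that $f^*$ has this form, with
vector $\theta^*$.

Put $\xi = \sigma w/\sqrt{n}$, so that
$y/\sqrt{n} = K^{1/2} \theta^* + \xi$. Under the substitution
$\theta = K^{1/2} S^T \alpha$, twice the objective
in~\eqref{EqnProgram} equals, up to an additive constant,
\begin{align*}
F(\theta) - 2 \langle K^{1/2} \xi, \theta \rangle,
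\qquad \text{where} \quad
F(\theta) = \|K^{1/2} (\theta - \theta^*)\|_2^2
+ 2 \lambda_n \|\theta\|_2^2.
\end{align*}
Thus the vector $\that$ of $\fhat$ minimizes this quadratic over the
subspace $V = \range(K^{1/2} S^T)$, and the quantity to be bounded is
$F(\that)$.

Let $\tbar$ be the orthogonal projection of $\theta^*$ onto $V$, and
let $\Delta = \that - \tbar \in V$. The derivative of the quadratic at
$\that$ vanishes along $V$, so its value at $\tbar$ exceeds its value
at $\that$ by exactly $\Delta^T (K + 2 \lambda_n I) \Delta$. That is,
\begin{align}
\label{EqnIdentity}
F(\that) = F(\tbar) + \Big\{ 2 \langle K^{1/2} \xi, \Delta \rangle
- \Delta^T (K + 2 \lambda_n I) \Delta \Big\}.
\end{align}
The vector $\theta^* - \tbar$ lies in $V^\perp = \ker(S K^{1/2})$.
Hence~\eqref{EqnNull} and the Pythagorean theorem give
\begin{align*}
F(\tbar) \leq \rho^2 \|\theta^* - \tbar\|_2^2
+ 2 \lambda_n \|\tbar\|_2^2
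\leq \max\{\rho^2, 2 \lambda_n\} \, \|\theta^*\|_2^2.
\end{align*}
Finally, completing the square shows that
$2 \langle v, \Delta \rangle - \Delta^T M \Delta \leq v^T M^{-1} v$ for
any $M \succ 0$. Taking $v = K^{1/2} \xi$ and
$M = K + \delta_n^2 I \preceq K + 2 \lambda_n I$ bounds the term in
braces by $\xi^T A \xi$. \qed

\subsubsection{Proof of Lemma~\ref{LemTail}}

Let $q_j \in [0,1]$ be the eigenvalues of $Q$. By rotation invariance
and the inequality $1 - q/2 \geq e^{-q}$ on $[0,1]$,
\begin{align}
\label{EqnMGF}
\E \, e^{g^T Q g/4} = \prod_j (1 - q_j/2)^{-1/2} \leq e^{\trace(Q)/2}.
\end{align}
Markov's inequality gives the claim. \qed

\section{Discussion}
\label{SecDiscussion}

Lemma~\ref{LemError} separates the sketch from the noise for every
realization of the data. The sketch acts only through the radius
$\rho$, and once $\rho^2 \leq 2 \lambda_n$, the bound is the same as for
$S = I$. The noise acts only through $w^T A w$, so other noise models
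require no further analysis of the estimate. For example, if the $w_i$
are merely centered and uncorrelated with variance at most one,
then~\eqref{EqnMain} holds in expectation. If $w$ is sub-Gaussian in
the sense of Appendix~\ref{AppROS}, then Theorem~\ref{ThmMain} holds as
stated. Like the original theorem, these results concern the error at
the design points; prediction at new points requires an additional
comparison of empirical and population norms.

\appendix

\section{Proof of Corollary~\ref{CorRandom}}
\label{AppRandom}

By Lemma~\ref{LemError} and~\eqref{EqnEvent}, it suffices to show that
\eqref{EqnNull} holds with $\rho = \delta_n$, except with probability
$\phi$. We rescale by $(K + \delta_n^2 I)^{1/2}$, as is customary in work
on ridge leverage scores~\cite{AM,RCR}. Let $B = A^{1/2}$ and
\begin{align*}
Z = \max\big\{ \|B u\|_2^2 \; : \; \|u\|_2 \leq 1, \; S B u = 0 \big\}.
\end{align*}
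Suppose that $Z \leq 1/2$ and $S K^{1/2} \theta = 0$. The vector
$u = (K + \delta_n^2 I)^{1/2} \theta$ satisfies $Bu = K^{1/2} \theta$,
so
\begin{align*}
\|K^{1/2} \theta\|_2^2 \leq \tfrac{1}{2} \|u\|_2^2
= \tfrac{1}{2} \|K^{1/2} \theta\|_2^2
+ \tfrac{1}{2} \delta_n^2 \|\theta\|_2^2.
\end{align*}
This is~\eqref{EqnNull} with $\rho = \delta_n$. We now show that
$\Prob[Z > 1/2] \leq \phi$ for each ensemble.

\subsection{Gaussian case}

This is a bound on a random section of an ellipsoid, of a known type
(see~\cite{HKNPU} and the references there). We prove it with negative
moments, in the spirit of Klartag and Vershynin~\cite{KV}.

Let $G = \sqrt{m} \, S$ and $q = \lceil m/3 \rceil$, so that $2q < m$.
Let $g \sim N(0, I_n)$ be independent of $G$, and put
$W = \|Bg\|_2^2 / \|GBg\|_2^2$. Given $g$, the variable $1/W$ is
chi-squared with $m$ degrees of freedom. Hence
\begin{align}
\label{EqnUpperMoment}
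\E \, W^q = \prod_{k=1}^q \frac{1}{m - 2k} \leq \frac{1}{q!}.
\end{align}
Now fix $G$ with $Z > 0$, and let $u$ be a unit vector attaining $Z$.
Write $g = g_\perp + \gamma u$, where $\gamma \sim N(0,1)$ is
independent of $g_\perp$. The denominator of $W$ does not depend on
$\gamma$, because $GBu = 0$. For the numerator, the symmetry of
$\gamma$ and convexity give
\begin{align*}
\E_\gamma \|Bg\|_2^{2q}
= \tfrac{1}{2} \E_\gamma \big[ \|\gamma Bu + B g_\perp\|_2^{2q}
+ \|\gamma Bu - B g_\perp\|_2^{2q} \big]
\geq Z^q \, \E \gamma^{2q} \geq q! \, Z^q.
\end{align*}
Jensen's inequality gives
$\E_g \|GBg\|_2^{-2q} \geq \fnorm{GB}^{-2q}$. Therefore
$\E_g W^q \geq q! \, (Z/\fnorm{GB}^2)^q$, which also holds trivially
when $Z = 0$. Averaging over $G$ and using~\eqref{EqnUpperMoment},
\begin{align*}
\E \big( Z/\fnorm{GB}^2 \big)^q \leq (q!)^{-2} \leq (e/q)^{2q}.
\end{align*}
By Markov's inequality, $Z \leq e^3 q^{-2} \fnorm{GB}^2$ except with
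probability $e^{-q}$. Lemma~\ref{LemTail}, applied to the entries of
$G$ with $Q = I_m \otimes A$, gives $\fnorm{GB}^2 \leq 2m \tau_n + 4m$
except with probability $e^{-m}$. When both bounds hold,
$Z \leq 18 e^3 (\tau_n + 2)/m \leq 1/2$. \qed

\subsection{ROS case}
\label{AppROS}

Following Tropp~\cite{Tropp}, we first bound all the rows and then
sample among them. We quote the matrix Chernoff bound for sampling
without replacement~\cite[Theorem 2.2]{Tropp}, in the following special
case. If $Y_1, \ldots, Y_n$ are fixed $n \times n$ matrices with
$0 \preceq Y_j \preceq L I$ and $\frac{1}{n} \sum_j Y_j = I$, and $J$ is
a uniformly random $m$-element subset of the indices, then
\begin{align}
\label{EqnChernoff}
\Prob\Big[ \lambda_{\min} \Big( \frac{1}{m} \sum_{j \in J} Y_j \Big)
\leq \frac{1}{2} \Big] \leq n (2/e)^{m/(2L)} \leq n e^{-m/(8L)}.
\end{align}

Call a random vector $z$ \emph{sub-Gaussian} if
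$\E \, e^{\langle v, z \rangle} \leq e^{\|v\|_2^2/2}$ for all $v$.
Lemma~\ref{LemTail} extends to such vectors by a standard device
(see~\cite{HKZ}): for an independent standard Gaussian vector $g$,
\begin{align*}
\E \, e^{z^T Q z/4} = \E \, e^{\langle Q^{1/2} g, z \rangle/\sqrt{2}}
\leq \E \, e^{g^T Q g/4},
\end{align*}
and~\eqref{EqnMGF} applies.

Put $r_j = \sqrt{n} \, R H^T e_j$. Then $\frac{1}{n} \sum_j r_j r_j^T = I$
and $S^T S = \frac{1}{m} \sum_{j \in J} r_j r_j^T$. Each vector
$r_j/\kappa$ has independent symmetric coordinates in $[-1,1]$, and so
is sub-Gaussian. By a union bound, except with probability $n e^{-t}$,
we have $r_j^T A r_j \leq \kappa^2 (2 \tau_n + 4t)$ for every $j$. Fix
such an $R$. The matrices
\begin{align*}
Y_j = B r_j r_j^T B + I - A
\end{align*}
average to $I$ and satisfy $0 \preceq Y_j \preceq L_t I$.
By~\eqref{EqnChernoff}, except with probability $n e^{-m/(8L_t)}$,
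\begin{align*}
B S^T S B + I - A \succeq \tfrac{1}{2} I.
\end{align*}
On a vector $u$ with $SBu = 0$, this inequality reads
$\|Bu\|_2^2 \leq \frac{1}{2} \|u\|_2^2$. Hence $Z \leq 1/2$. \qed

\section{The roles of the noise level and of regularity}
\label{AppConventions}

Our statements make explicit two points that are implicit
in~\cite{YPW}. Neither can be removed.

\paragraph{The noise level:}
Replace $(\Ker, \sigma, f^*, \lambda_n)$ by
$(s^2 \Ker, s \sigma, s f^*, s^2 \lambda_n)$, where $s > 0$. This
multiplies $\delta_n$ and $\fhat$ by $s$, and preserves both
condition~\eqref{EqnSat} and the Hilbert norm of the regression
function. For any constant $c_u$, the probability that
$\|\fhat - f^*\|_n^2 > c_u (\lambda_n + \delta_n^2)$ is therefore
independent of $s$. Taking $s = 1/\sigma$ shows that a bound
$c_1 e^{-c_2 n \delta_n^2}$ for unit noise is equivalent to the bound
$c_1 e^{-c_2 n \delta_n^2/\sigma^2}$ for general noise. For $S = I$ the
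probability is positive, so letting $s \to \infty$ shows that $\sigma$
cannot be omitted from the exponent.

\paragraph{Regularity for random sketches:}
Take $\sigma = 1$ and $K = \diag(b, 1, \ldots, 1)$ with $b > 1$, so that
$\delta_n = d_n = 1$. Let $f^*$ be the function of unit norm with
$\theta^* = e_1$, and let $S$ be a Gaussian sketch with $m$ fixed. For
every $\alpha$,
\begin{align*}
|e_1^T K S^T \alpha| \leq b \, \|S e_1\|_2 \|\alpha\|_2
\qquad \text{and} \qquad
\|K S^T \alpha\|_2 \geq \|S^T \alpha\|_2.
\end{align*}
Since $\frac{m}{n} S S^T \to I_m$ in probability as $n \to \infty$, the
range of $K S^T$ becomes orthogonal to $e_1$. Consequently,
$\|\fhat - f^*\|_n^2 = \|K S^T \ahat - \sqrt{b} \, e_1\|_2^2 \geq b/2$
with probability tending to one. As $b$ and $m$ are arbitrary, a sketch
dimension proportional to $d_n$ does not suffice for all kernels.

\end{document}
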